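# Lattice Cut Rank of Facets for the Multi-Module Capacitated Lot-Sizing Problem without Backlogging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal (Discrete Appl. Math. 255: 117-141, 2019) obtains facets for the multi-module capacitated lot-sizing problem without backlogging by mixing, $n$-mixing, and sequential pairing. We study how much stronger cuts can add. The numbers of modules are general integers, and one round consists of all $t$-dimensional lattice cuts, which include all $t$-branch split cuts. For every $t$, we construct an instance with three module sizes, $8(t+1)$ periods, and data of length polynomial in $t$, which has a facet that no finite number of rounds yields. This remains true if mixing, $n$-mixing, and pairing of arbitrarily many inequalities are allowed as well. In contrast, every $n$-mixed $(k,l,S,I)$ inequality is obtained in $\lceil (n-1)/t\rceil+\lceil |I|/t\rceil$ rounds. Using divisible module sizes and exponentially long data, we construct facet-defining ones that need at least $\lceil (n+|I|-1)/t\rceil$ rounds, for all $t$ simultaneously.

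*Keywords.* lot-sizing; multi-module capacities; mixing; lattice cuts; multi-branch split cuts; rank

## 1. Introduction

Many facets of lot-sizing polyhedra are derived by aggregating constraints and applying an inequality of a simple mixed integer set. Bansal [2] gives conditions under which three such procedures, namely mixing [12], $n$-mixing [18], and sequential pairing [11], produce facets when capacity is assembled from modules of $n$ sizes. One aim stated in [2] is to lead from these facets to new general cut-generation procedures.

This raises two questions. Can the remaining facets be reached by iterating these procedures, perhaps together with stronger general-purpose cuts? And how much can stronger cuts shorten the derivation of the known facets? We show that the answer to the first question is negative for three modules, even for cuts whose dimension grows linearly with the horizon. We answer the second, in the worst case, to within one round.

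### 1.1 Literature review and contributions of this paper

An instance of the multi-module capacitated lot-sizing problem without backlogging (MMLS-WB) consists of module sizes $\alpha_1,\dots,\alpha_n$ and demands $d_1,\dots,d_m$. A linear cost is minimized over

$$X^{MML}:=\Big\{(z,x,s)\in\mathbb Z_+^{mn}\times\mathbb R_+^m\times\mathbb R_+^{m+1}:\ s_{p-1}+x_p=d_p+s_p,\ \ x_p\le\sum_{\tau=1}^n\alpha_\tau z_p^\tau,\ \ p=1,\dots,m\Big\}.$$

Here $x_p$, $s_p$, and $z_p^\tau$ denote production, inventory, and numbers of modules. As in [2], the initial inventory $s_0$ is a variable. We write $X^{LP}$ for the linear relaxation.

For $n=1$, Pochet and Wolsey [17] introduce the $(k,l,S,I)$ inequalities. When $s_0=s_m=0$, these account for the facets of the form

$$s_{k-1}+\sum_{p\in\{k,\dots,l\}\setminus S}x_p+\sum_{p\in S}\sum_{\tau}\pi_p^\tau z_p^\tau\ge\pi_0. \tag{1}$$

Sanjeevi and Kianfar [18] extend them to the $n$-mixed $(k,l,S,I)$ inequalities, which also have this form. Bansal [2] gives sufficient conditions for these to be facets and relates them to pairing.

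For split cuts, Dash and Günlük [6] prove that a mixing inequality with $r$ terms has rank at most $r$, and Dey [10] proves a lower bound of $\lceil\log_2(r+1)\rceil$. Stronger than split cuts are the $t$-branch split cuts of Li and Richard [14] and the $t$-dimensional lattice cuts of Dash, Günlük, and Morán [8]. We know of no published rank lower bound for mixing inequalities when $t\ge2$. Dash and Dubey [5] prove linear lower bounds for these closures on other polytopes, contained in the unit cube.

Cook, Kannan, and Schrijver [4] give a mixed integer set of infinite split rank. Their example is extended to $t$-branch split cuts in [7, 14] and to lattice cuts in [8], and Del Pia [9] characterizes when a family of disjunctive cuts gives finite rank. These examples are sets designed for the purpose. We show that infinite rank occurs for every $t$ within single-item lot-sizing with a fixed number of modules. Our results are as follows.

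1. For every $t$, some instance with three modules, $m=8(t+1)$ periods, and data of polynomial length has a facet of the form (1) with infinite rank for $t$-dimensional lattice cuts (Theorem 3). The instance satisfies the 3-step MIR conditions assumed in [2], and adding mixing, $n$-mixing, and pairing does not help (Corollary 2). Since one round of dimension $3m$ gives the convex hull, the dimension is best possible up to a constant factor.

2. The worst-case rank of an $n$-mixed $(k,l,S,I)$ inequality for $t$-dimensional lattice cuts is $\lceil(n+|I|-1)/t\rceil$ or one more. For a single module it is exactly $\lceil |I|/t\rceil$ (Theorems 1 and 2). The lower bound holds for facets with divisible module sizes, and uses data of length exponential in $n+|I|$.

Both lower bounds track a violated point above a simplex of tight integer points, an idea from [4, 7, 8, 10]. For the first result we realize a suitable simplex as a face of a three-module problem. For the second we keep the point in the closure by simultaneous Diophantine approximation.

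### 1.2 Organization of this paper

Section 2 recalls the cut-generation procedures. Section 3 bounds the rank of the $n$-mixed $(k,l,S,I)$ inequalities. Section 4 constructs the three-module facets of infinite rank and can be read independently of Section 3.2. Section 5 lists open questions.

## 2. Necessary Background

Throughout this section, $C$ is a convex set of points $(z,w)$, where $z$ collects the integer variables. An *integral form* is an affine function of $z$ whose coefficients and constant term are integers. Unit vectors are denoted by $e_j$.

### 2.1 Mixing and $n$-mixing

Let $v$ be an affine function and let $y^i_\tau$ be integral forms such that, on $C$,

$$v\ge0,\qquad y_\tau^i\ge0\ \ (\tau\ge2),\qquad v+\sum_{\tau=1}^n\alpha_\tau y^i_\tau\ge\beta_i,\qquad i=1,\dots,r. \tag{2}$$

Put $\beta_i^{(0)}:=\beta_i$, $\beta_i^{(\tau)}:=\beta_i^{(\tau-1)}-\alpha_\tau\lfloor\beta_i^{(\tau-1)}/\alpha_\tau\rfloor$, and $\kappa^i_\tau:=\lceil\beta_i^{(\tau-1)}/\alpha_\tau\rceil$. The remainders are assumed to be nonzero and ordered so that $0=:\beta_0^{(n)}<\beta_1^{(n)}\le\dots\le\beta_r^{(n)}$. The $n$-step mixed integer rounding (MIR) conditions are

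$$\alpha_\tau\kappa_\tau^i\le\alpha_{\tau-1},\qquad\tau=2,\dots,n. \tag{3}$$

They hold whenever each $\alpha_\tau$ divides $\alpha_{\tau-1}$. Define integral forms by $\phi^i_0:=1$ and $\phi^i_\tau:=\kappa^i_\tau\phi^i_{\tau-1}-y^i_\tau$. Under (3), the type I inequality

$$v\ge\sum_{i=1}^r\big(\beta_i^{(n)}-\beta_{i-1}^{(n)}\big)\phi_n^i \tag{4}$$

holds at all points of $C$ with $z$ integral [18]. So does the type II inequality, which adds $(\alpha_n-\beta_r^{(n)})(\phi^1_n-1)$ to the right-hand side. The case $n=1$ is mixing [12], the case $r=1$ is $n$-step MIR [13], and $n=r=1$ is MIR.

For MMLS-WB, let $I\subseteq S\subseteq\{k,\dots,l\}$ with $k\in S$. For $i\in I$, let $m_i$ be the successor of $i$ in $S\cup\{l+1\}$ and let $b_i:=d_k+\dots+d_{m_i-1}$. The rows (2), indexed by $I$, hold on $X^{LP}$ with

$$\beta_i=b_i,\qquad y^i_\tau=\sum_{p\in S,\,p\le i}z_p^\tau,\qquad v=s_{k-1}+\sum_{p\in\{k,\dots,m_{\max I}-1\}\setminus S}x_p .$$

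Inequality (4) is then the *$n$-mixed $(k,l,S,I)$ inequality*.

### 2.2 Lattice cuts

The *$t$-dimensional lattice closure* [8] of $C$ is

$$\mathcal L_t(C):=\bigcap_{\Pi}\operatorname{conv}\{(z,w)\in C:\Pi z\in\mathbb Z^t\},$$

where $\Pi$ ranges over all integer matrices with $t$ rows. We write $\mathcal L_t^\rho$ for $\rho$ rounds of this operator. The *$t$-rank* of an inequality is the least $\rho$ for which it is valid on $\mathcal L_t^\rho(X^{LP})$, and is infinite if there is no such $\rho$.

One round implies every cut that uses only the integrality of $t$ integral forms. This includes split cuts, $t$-branch split cuts, and all cuts that use only the integrality of the variables of $\lfloor t/n\rfloor$ periods.

**Lemma 1.** *Let $E\subseteq\mathbb R^N\times\mathbb R$ be a convex set of points $(\lambda,h)$ with integer variables $\lambda$. Let $\psi$ be an affine map whose $z$-part is $z^0+U\lambda$, with $z^0$ and $U$ integral. If $\psi(E)\subseteq C$, then $\psi(\mathcal L_t^\rho(E))\subseteq\mathcal L_t^\rho(C)$ for all $\rho$.*

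*Proof.* For each $\Pi$, the matrix $\Pi U$ is integral, and $\psi$ maps the points of $E$ with $\Pi U\lambda\in\mathbb Z^t$ to points of $C$ with $\Pi z\in\mathbb Z^t$. Take convex hulls, intersect over $\Pi$, and iterate. $\square$

### 2.3 Pairing of mixed integer inequalities

Suppose that $z,w\ge0$ and $a^1z+g^1w\ge c^1$, $a^2z+g^2w\ge c^2$ hold on $C$, where $c^2\ge c^1$. Pairing [11] yields

$$\sum_j\min\{a^1_j+c^2-c^1,\ \max\{a_j^1,a_j^2\}\}\,z_j+\sum_j\max\{g_j^1,g_j^2\}\,w_j\ge c^2 .$$

This is a split cut. Indeed, let $J$ be the set of indices at which the first term attains the minimum. The paired inequality follows from the second inequality if $\sum_{j\in J}z_j=0$, and from the first if $\sum_{j\in J}z_j\ge1$.

## 3. Rank of the $n$-Mixed $(k,l,S,I)$ Inequalities

### 3.1 Upper Bound on the Rank

The following theorem extends the bound of [6] to all $n$ and $t$.

**Theorem 1.** *In the setting of Section 2.1, assume (2) and (3). Then the type I and type II inequalities are valid for $\mathcal L_t^\rho(C)$ with $\rho=\lceil(n-1)/t\rceil+\lceil r/t\rceil$.*

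*Proof.* First fix a row $i$, drop its index, and let $v_\tau:=v+\sum_{\sigma>\tau}\alpha_\sigma y_\sigma\ge0$ for $\tau\ge1$. Consider

$$v_\tau\ge\beta^{(\tau)}+\alpha_\tau(\phi_\tau-1). \tag{5}$$

For $\tau=1$ this is the row in (2). Since $\beta^{(\tau)}=\alpha_{\tau+1}(\kappa_{\tau+1}-1)+\beta^{(\tau+1)}$, inequality (5) for $\tau+1$ can be written as

$$v_\tau\ge\beta^{(\tau)}+\alpha_{\tau+1}\kappa_{\tau+1}(\phi_\tau-1).$$

If $\phi_\tau\ge1$, this follows from (3) and (5). If $\phi_\tau\le0$, its right-hand side is nonpositive. Thus the integrality of $t$ consecutive forms $\phi_\tau$ advances (5) by $t$ steps. Consequently (5) holds with $\tau=n$, for every row, on $C':=\mathcal L_t^{\lceil(n-1)/t\rceil}(C)$.

Write $\phi^i:=\phi^i_n$ and $\phi^0:=1$, so that $v\ge0$ is the case $i=0$ of the same inequality. For nonempty $J\subseteq\{0,\dots,r\}$, let

$$F_J:=\{(v,f)\in\mathbb R\times\mathbb R^J:\ v\ge\beta_i^{(n)}+\alpha_n(f_i-1),\ \ f_i-f_j\in\mathbb Z\ \text{ for } i,j\in J\}.$$

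We claim that $(v,(\phi^i)_{i\in J})\in\operatorname{conv}F_J$ on $\mathcal L_t^\rho(C')$ whenever $|J|\le\rho t+1$. This holds for $\rho=0$.

For $\rho\ge1$, choose $T\subseteq J$ with $|T|=\min\{|J|,t+1\}$. By convexity, it suffices to consider a point of $\mathcal L_t^{\rho-1}(C')$ at which $\phi^i-\phi^j\in\mathbb Z$ for all $i,j\in T$. Let $c\in T$ maximize $\beta_c^{(n)}+\alpha_n\phi^c$ at this point, and let $J':=(J\setminus T)\cup\{c\}$. By induction, $(v,(\phi^i)_{i\in J'})$ is a convex combination of points of $F_{J'}$. Extend each of them by $f_i:=f_c+\phi^i-\phi^c$ for $i\in T$. By the choice of $c$, the extended points lie in $F_J$. Their combination is $(v,(\phi^i)_{i\in J})$, which proves the claim.

Finally, take $J=\{0,\dots,r\}$. On $F_J$, the quantities $v':=v-\alpha_n(f_0-1)$ and $f_i':=f_i-f_0+1$ satisfy $v'\ge0$, $f'_i\in\mathbb Z$, and $v'\ge\beta_i^{(n)}+\alpha_n(f_i'-1)$. Hence they satisfy both mixing inequalities of [12], and these extend to $\operatorname{conv}F_J$. At $f_0=1$ they are the required inequalities. $\square$

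### 3.2 Facets of Large Rank

For $N\ge1$, define

$$R:=8^NN^2,\qquad G_0:=2,\qquad G_j:=R^j\,G_0G_1\cdots G_{j-1},\quad j=1,\dots,N.$$

**Lemma 2.** *Let $E\subseteq\mathbb R^N\times\mathbb R$ be convex and closed under increasing the last coordinate $h$. Suppose that $E$ contains $(0,0)$ and, for $j=1,\dots,N$, the points*

$$(e_j,0),\qquad(-e_j,G_j),\qquad(2e_j/G_j,-1).$$

*If $\rho t<N$, then $\mathcal L_t^\rho(E)$ contains a point with $h<0$.*

*Proof.* Let $E'$ be any convex set containing the integer points $(0,0)$, $(e_j,0)$, and $(-e_j,G_j)$. If $(\lambda,h)\in E'$ and $|\lambda_j'-\lambda_j/2|\le1/(2N)$ for all $j$, then

$$\Big(\lambda',\ \frac h2+\sum_jG_j\max\{0,\lambda_j/2-\lambda_j'\}\Big)\in E'. \tag{6}$$

To see this, give weight $1/2$ to $(\lambda,h)$, weight $|\lambda_j'-\lambda_j/2|$ to $(e_j,0)$ or $(-e_j,G_j)$ according to the sign, and the remaining weight to $(0,0)$. All vectors to which we apply (6) have entries of absolute value at most $N/R\le1/(8N)$, so its hypothesis will hold.

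For $J\subseteq\{1,\dots,N\}$, define $\lambda^J$ by $\lambda^J_i:=0$ for $i\notin J$ and

$$\lambda_i^J:=\frac2{G_i}\prod_{j\in J,\ j<i}(RG_j)\ \le\ \frac1R\qquad\text{for }i\in J.$$

Put $h_\rho:=8^{-\rho}/2$. We prove by induction that

$$(\lambda^J,-h_\rho)\in\mathcal L_t^\rho(E)\qquad\text{whenever }|J|>\rho t. \tag{7}$$

For $\rho=0$, apply (6) to $(2e_i/G_i,-1)$ with $i=\min J$ and $\lambda'=\lambda^J$.

Now let $|J|>(\rho+1)t$, so that $\rho+2\le N$, and fix an integer matrix $\Pi$ with $t$ rows. Let $T$ consist of those $j\in J$ for which $\Pi e_j$ is not in the span of $\{\Pi e_i:i\in J,\ i<j\}$. Then $|T|\le t$, so $J':=J\setminus T$ has more than $\rho t$ elements. For $i\in J'$, write

$$\Pi e_i=\sum_{j\in T,\ j<i}\theta_{ij}\,\Pi e_j .$$

We use Dirichlet's box principle: for real numbers $\vartheta_j$ and positive integers $Q_j$, there is an integer $1\le q\le\prod_jQ_j$ such that every $q\vartheta_j$ is within $1/Q_j$ of an integer. Applied separately to each $i\in J'$, it gives integers $q_i$ and $n_{ij}$ with

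$$1\le q_i\le\prod_{j\in T,\ j<i}(RG_j),\qquad \tfrac12q_i\lambda_i^{J'}\theta_{ij}=n_{ij}+\epsilon_{ij},\qquad|\epsilon_{ij}|\le\frac1{RG_j}.$$

Set $\lambda_i':=q_i\lambda_i^{J'}/2$ for $i\in J'$, set $\lambda_j':=-\sum_{i\in J',\,i>j}\epsilon_{ij}$ for $j\in T$, and let the other entries be zero. Then $\Pi\lambda'=\sum_{i,j}n_{ij}\Pi e_j\in\mathbb Z^t$. Moreover,

$$\lambda^{J'}_i/2\le\lambda_i'\le\lambda_i^J/2\quad(i\in J'),\qquad\qquad\sum_{j\in T}G_j|\lambda_j'|\le N^2/R=8^{-N}.$$

Apply (6) in $\mathcal L_t^\rho(E)$ to the point $(\lambda^{J'},-h_\rho)$. This gives $(\lambda',h')\in\mathcal L_t^\rho(E)$ with $h'\le-h_\rho/2+8^{-N}$. This point lies in

$$E':=\operatorname{conv}\{(\lambda,h)\in\mathcal L_t^\rho(E):\Pi\lambda\in\mathbb Z^t\}.$$

Applying (6) in $E'$ gives $(\lambda^J,h'')\in E'$ with

$$h''\le h'/2+8^{-N}/2\le-h_\rho/4+8^{-N}\le-h_{\rho+1}.$$

Since $E'$ is closed under increasing $h$, it contains $(\lambda^J,-h_{\rho+1})$. This point does not depend on $\Pi$, which proves (7). The lemma is the case $J=\{1,\dots,N\}$. $\square$

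**Theorem 2.** *For all $n,r\ge1$, there is an MMLS-WB instance with $r$ periods, $n$ divisible module sizes, and integer data of length $2^{O(n+r)}$, in which an $n$-mixed $(k,l,S,I)$ inequality with $|I|=r$ defines a facet of $\operatorname{conv}(X^{MML})$ and has $t$-rank at least $\lceil(n+r-1)/t\rceil$ for every $t\ge1$.*

**Remark 1.** *The inequality satisfies the sufficient conditions of [2, Theorems 4 and 6]. We include a short direct proof that it defines a facet.*

*Proof.* Let $N:=n+r-1$, $k=1$, $l=m=r$, and $S=I=\{1,\dots,r\}$. Choose the sizes and cumulative demands

$$\alpha_\tau:=G_{N+1-\tau},\qquad b_i:=i\sum_{\tau=1}^n\alpha_\tau+G_{i-1}.$$

The sizes are divisible. For $\tau\ge1$ we have

$$b_i^{(\tau)}=i\sum_{\sigma>\tau}\alpha_\sigma+G_{i-1}\le rn\,G_{N-\tau}\le\alpha_\tau/2 .$$

Hence $\kappa_\tau^i=i+1$ and $b_i^{(n)}=G_{i-1}$. Also $v=s_0$.

We specify points by $s_0$ and the cumulative vectors $y^i=z_1+\dots+z_i$, with production equal to capacity in every period. Let $\mathcal Q^i:=(i,\dots,i)$ and $\mathcal P_\tau^i:=(i,\dots,i,i+1,0,\dots,0)$, where $i+1$ is in position $\tau$. Then:

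- if $y^i=\mathcal Q^i$, we have $\phi_n^i=1$ and $s_i=s_0-G_{i-1}$;
- if $y^i=\mathcal P_\tau^i$, we have $\phi_n^i=0$ and $s_i=s_0+\alpha_\tau-b_i^{(\tau)}$.

For $0\le j<r$, let $\mathcal W^j$ have $s_0=G_j$, $y^i=\mathcal Q^i$ for $i\le j+1$, and $y^i=\mathcal P^i_n$ for $i>j+1$. For $r\le j\le N$, let $\mathcal W^j$ have $s_0=0$ and $y^i=\mathcal P^i_{N+1-j}$ for all $i$. These points belong to $X^{MML}$ and satisfy (4) with equality. Their $z$-entries lie in $\{0,1,2\}$, and those of $\mathcal W^0$ lie in $\{1,2\}$.

*The inequality defines a facet.* In the coordinates $(s_0,x,y)$, the set $X^{MML}$ is full-dimensional. Consider an affine function that vanishes at all tight points. After subtracting a multiple of the slack of (4), we may assume that it does not involve $s_0$.

At $\mathcal W^N$, all $x_p$ and $s_p$ with $p\ge1$ are positive. Each $x_p$ can therefore be decreased slightly, so its coefficient is zero. In the list $\mathcal W^r,\mathcal W^0,\dots,\mathcal W^{r-1}$, the $y$-vectors of consecutive points differ only in $y^1_n,\dots,y_n^r$, respectively, so these coefficients vanish too.

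Next fix $i$. For each $\tau$, take $s_0=0$, $y^p=\mathcal P^p_1$ for $p<i$, $y^i=\mathcal P^i_\tau$, and $y^p=\mathcal P^p_n$ for $p>i$. These points are feasible and tight. For $\tau<n$, the first nonzero entry of $\mathcal P^i_\tau-\mathcal P^i_n$ is in position $\tau$. Hence the coefficients of $y^i_{n-1},\dots,y^i_1$ vanish in turn, and the function is zero.

*The rank.* Let $\mathbf e$ be the direction that raises each of $s_0,\dots,s_m$ by one. Put

$$\psi(\lambda,h):=\mathcal W^0+\sum_{j=1}^N\lambda_j(\mathcal W^j-\mathcal W^0)+h\,\mathbf e,\qquad E:=\psi^{-1}(X^{LP}).$$

The slack of (4) at $\psi(\lambda,h)$ is $h$. A point $\psi(\lambda,h)$ lies in $X^{LP}$ exactly when its $z$ and $s$ are nonnegative. So $E$ is closed under increasing $h$, and it contains $(0,0)$ and all $(e_j,0)$.

We have $2z(\mathcal W^0)\ge z(\mathcal W^j)$. Also $s_i(\mathcal W^j)\le s_i(\mathcal W^0)+G_j$ for all $i$. For $j<r$ this holds because $y(\mathcal W^j)\le y(\mathcal W^0)$, and for $j\ge r$ because $s_i(\mathcal W^j)\le\alpha_{N+1-j}=G_j$. Hence $(-e_j,G_j)\in E$.

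Finally, $s_1(\mathcal W^j)\ge G_j/2$ for $j\ge1$, and $s_i(\mathcal W^0)\ge2$ for $i\ne1$. Since $2/G_j\le1/2$, every inventory of $\psi(2e_j/G_j,0)$ is at least one. Hence $(2e_j/G_j,-1)\in E$. By Lemmas 1 and 2, inequality (4) is violated on $\mathcal L_t^\rho(X^{LP})$ whenever $\rho t<N$. $\square$

**Corollary 1.** *Over all instances satisfying (3), the largest $t$-rank of an $n$-mixed $(k,l,S,I)$ inequality with $|I|=r$ is $\lceil(n+r-1)/t\rceil$ or one more. It equals $\lceil(n+r-1)/t\rceil$ if $t$ divides $n-1$ or $r$, and in particular if $n=1$.*

## 4. Three-Module Capacitated Lot-Sizing Problem without Backlogging

In this section we fix $t\ge1$ and put $K:=t+1$, $N:=2K$, and $D:=K(K+1)$. We construct a simplex whose integer points all lie on two facets, and make it a face of a three-module problem. The two facets will correspond to two periods in which inventory runs out.

### 4.1 A Simplex That Resists Lattice Cuts

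Let $\omega_i:=K+1$ for odd $i$ and $\omega_i:=K$ for even $i$. Define

$$\Delta:=\{\lambda\in\mathbb R^N:\ 0\le\omega_1\lambda_1\le\omega_2\lambda_2\le\dots\le\omega_N\lambda_N\le D\}.$$

Let $g_0,\dots,g_N$ be the slacks of these inequalities, from left to right. They sum to $D$, and the numbers $g_i/D$ are the barycentric coordinates of $\lambda$. The vertices of $\Delta$ are integral because each $\omega_i$ divides $D$. Let $\bar\lambda$ be the barycenter.

**Lemma 3.** *Every integer point of $\Delta$ has $\lambda_1=0$ or $\lambda_N=K+1$.*

*Proof.* Suppose that $\lambda_1\ge1$. If $\lambda_{2j-1}\ge j\ge1$, then $K\lambda_{2j}\ge(K+1)j>Kj$, so $\lambda_{2j}\ge j+1$. If also $j<K$, then $(K+1)\lambda_{2j+1}\ge K(j+1)>(K+1)j$, so $\lambda_{2j+1}\ge j+1$. By induction $\lambda_N\ge K+1$, and $K\lambda_N\le D$ gives equality. $\square$

**Example 1.** For $t=1$, the simplex is $0\le3\lambda_1\le2\lambda_2\le3\lambda_3\le2\lambda_4\le6$. At an integer point, $\lambda_1\ge1$ forces $\lambda_2\ge2$, then $\lambda_3\ge2$, and then $\lambda_4=3$. $\square$

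**Lemma 4.** *If a convex set $E$ contains $\Delta\times\{0\}$ and $(\bar\lambda,-h)$ with $h>0$, then $\mathcal L_t(E)$ contains $\Delta\times\{0\}$ and $(\bar\lambda,-h/(2D))$.*

*Proof.* The first assertion holds because $\Delta$ has integral vertices. Fix $\Pi$, and let $T\subseteq\{1,\dots,N\}$ index a basis of its column space. Since $(N+1)/2+t(K+1)<D$, there is $\lambda\in\Delta$ with $g_i\ge1/2$ for all $i$ and $g_i\ge K+3/2$ for $i\in T$.

Write $\Pi\lambda=\sum_{i\in T}\theta_i\Pi e_i$ and let $\lambda':=\lambda+\sum_{i\in T}(\lceil\theta_i\rceil-\theta_i)e_i$. Then $\Pi\lambda'\in\mathbb Z^t$. Raising $\lambda_i$ by less than one lowers only the slack $g_i$, and by less than $K+1$. So every barycentric coordinate of $\lambda'$ is at least $1/(2D)$.

Hence $\lambda'$ is a convex combination of $\bar\lambda$, with weight $(N+1)/(2D)$, and the vertices of $\Delta$. This gives $(\lambda',-(N+1)h/(2D))\in E$. In turn, $\bar\lambda$ is a convex combination of $\lambda'$, with weight $1/(N+1)$, and the vertices. Thus $(\bar\lambda,-h/(2D))$ is a convex combination of points of $E$ at which $\Pi\lambda$ is integral. $\square$

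### 4.2 Realizing the Simplex with Three Modules

Let $m:=4N=8(t+1)$. For sizes $\alpha_1,\alpha_2,\alpha_3$ and provisional demands $\hat d_p$, define the surplus capacities and the set of feasible capacity plans by

$$\sigma_p(z):=\sum_{q\le p}\Big(\sum_{\tau=1}^3\alpha_\tau z_q^\tau-\hat d_q\Big),\qquad Y:=\{z\in\mathbb Z_+^{3m}:\sigma_p(z)\ge0\text{ for all }p\}.$$

**Lemma 5.** *There are positive integers $\alpha_1>\alpha_2>\alpha_3$ and $\hat d_1,\dots,\hat d_m$ of length polynomial in $t$, and a map $z(\lambda)=z^0+U\lambda$ with $z^0$ and $U$ integral, such that:*

*(i) the points $z(\lambda)$ with $\lambda\in\Delta\cap\mathbb Z^N$ are exactly the points of $Y$ on some face of $\operatorname{conv}(Y)$;*

*(ii) for $\lambda\in\Delta$, the vector $z(\lambda)$ is nonnegative, gives every period positive capacity, and has all $\sigma_p\ge0$; moreover, $\sigma_1$ is a positive multiple of $\lambda_1$, $\sigma_{m-2}$ is a positive multiple of $K+1-\lambda_N$, and $\sigma_{m-1}\ge\sigma_{m-2}$;*

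*(iii) $\alpha_3$ divides $\alpha_2$, the demands of odd periods are multiples of $\alpha_1$, and the demands of even periods sum to at most $\alpha_2-1$.*

**Remark 2.** *The proof uses the classical aggregation of equations into one knapsack equation [3]. It stores the knapsack coefficients in a continued fraction for $\alpha_1/\alpha_2$. Nguyen and Pak [16] use continued fractions as an encoding device in a different setting.*

*Proof.* *A knapsack equation.* Let $L:=D+1$, $M:=(K+2)L+1$, and $J:=2N$. Regard $\lambda_1,\dots,\lambda_N,g_1,\dots,g_N$ as independent variables, listed as $u_1,\dots,u_J$ with $u_1=\lambda_1$ and $u_J=\lambda_N$. Reading $\omega_{N+1}\lambda_{N+1}$ as $D$, consider

$$\sum_{i=1}^NM^i\,(\omega_i\lambda_i+g_i-\omega_{i+1}\lambda_{i+1})=0 .$$

This equation has the form

$$\sum_{j=1}^Ja_ju_j=\bar a:=DM^N, \tag{8}$$

where all $a_j$ are positive integers and $a_J=K(M^N-M^{N-1})$. For $u\in\{0,\dots,L\}^J$, each bracket is an integer of absolute value less than $M$. So (8) forces every bracket to vanish.

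Let $u(\lambda)$ denote the list in which the $g_i$ are the actual slacks of $\lambda$. For $\lambda\in\Delta$, it satisfies (8) and has entries in $[0,D]$. Hence the solutions of (8) in $\{0,\dots,L\}^J$ are exactly the vectors $u(\lambda)$ with $\lambda\in\Delta\cap\mathbb Z^N$.

*The module sizes.* Let $\gamma$ be the least prime exceeding $L\sum_ja_j$. Put $a_0:=0$, $\xi_{J+1}:=0$, and $\xi_J:=a_J+\gamma$. For $j=J,\dots,0$, define

$$\xi_{j-1}:=c_j\xi_j-\xi_{j+1}.$$

Here $c_0:=3\gamma$, and for $j\ge1$ the integer $c_j\in[3\gamma,4\gamma)$ is chosen so that $\xi_{j-1}\equiv a_{j-1}\pmod\gamma$. This is possible because $\xi_j\equiv a_j\not\equiv0\pmod\gamma$. Note that $\xi_{j-1}\ge(3\gamma-1)\xi_j$. Let

$$\alpha_1:=\xi_{-1},\qquad\alpha_2:=\xi_0,\qquad\alpha_3:=\gamma .$$

Define $(\mu_0,\nu_0):=(1,0)$, $(\mu_1,\nu_1):=(c_0,1)$, and $(\mu_{j+1},\nu_{j+1}):=c_j(\mu_j,\nu_j)-(\mu_{j-1},\nu_{j-1})$. Both sequences increase, and induction gives

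$$\xi_j=\mu_j\alpha_2-\nu_j\alpha_1,\qquad\mu_j\nu_{j+1}-\mu_{j+1}\nu_j=1 .$$

Thus $\mu_j$ and $\nu_j$ are coprime. For $1\le j\le J$, we also obtain

$$\alpha_2=\nu_{j+1}\xi_j-\nu_j\xi_{j+1}\ge(c_j-2)\nu_j\xi_j\ge\nu_j(L\xi_j+\gamma). \tag{9}$$

*The demands.* For $1\le j\le J$, the number $\zeta_j:=(\xi_j-a_j)/\gamma$ is a positive integer. Put $\delta_J:=(K+1)a_J$, $\delta_{J-1}:=\bar a-\delta_J=DM^{N-1}$, and $\delta_j:=0$ otherwise. Define

$$\hat d_{2j-1}:=\alpha_1\nu_jL,\qquad\hat d_{2j}:=\gamma\zeta_jL+\delta_j .$$

All these numbers have $O(t^2\log(t+1))$ bits. To a vector $u$ assign the plan

$$z^1_{2j-1}=\nu_j(L-u_j),\qquad z^2_{2j-1}=\mu_ju_j,\qquad z^3_{2j}=\zeta_j(L-u_j), \tag{10}$$

with all other entries zero. Let $z(\lambda)$ be the plan of $u(\lambda)$. Under (10), and with $\sigma_0:=0$,

$$\sigma_{2j-1}=\sigma_{2j-2}+\xi_ju_j,\qquad\sigma_{2j}=\sum_{i=1}^j(a_iu_i-\delta_i). \tag{11}$$

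Property (ii) follows from (8), (10), and (11). In particular, $\sigma_1=\xi_1\lambda_1$, $\sigma_{m-2}=a_J(K+1-\lambda_N)$, and $\sigma_m=0$.

For (iii), we have $\xi_0\equiv0\pmod\gamma$. Since $\bar a\le L\sum_ja_j$, the even demands sum to at most $L\sum_{j\ge1}\xi_j\le2L\xi_1<\alpha_2$.

*The face.* We restrict $Y$ repeatedly, each time setting to equality a linear inequality that is valid for the points retained so far. The retained points are then always those on a face. Begin with $z^3_{2j-1}=z^1_{2j}=z^2_{2j}=0$ for all $j$.

Suppose that the first $j-1$ pairs of periods have the form (10), with $u_i\in\{0,\dots,L\}$. Then $\sigma_{2j-2}<\gamma$ by (11). We claim that

$$\mu_jz^1_{2j-1}+\nu_jz^2_{2j-1}\ge\mu_j\nu_jL .$$

Otherwise, because $\alpha_1/\mu_j<\alpha_2/\nu_j$, the capacity of period $2j-1$ is at most

$$\frac{\alpha_2}{\nu_j}(\mu_j\nu_jL-1)=\hat d_{2j-1}+L\xi_j-\frac{\alpha_2}{\nu_j}\le\hat d_{2j-1}-\gamma,$$

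by (9). This would give $\sigma_{2j-1}<0$. Set the claimed inequality to equality. By coprimality and nonnegativity, period $2j-1$ now has the form (10), with $u_j=z^2_{2j-1}/\mu_j\in\{0,\dots,L\}$. Next,

$$0\le\sigma_{2j}=\sum_{i=1}^j(a_iu_i-\delta_i)+\gamma\big(z^3_{2j}-\zeta_j(L-u_j)\big).$$

The first sum is less than $\gamma$, so $z^3_{2j}\ge\zeta_j(L-u_j)$ is valid. Set this to equality too.

After all $J$ pairs, set $\sigma_m\ge0$ to equality, which is (8). Every retained point is then $z(\lambda)$ for some $\lambda\in\Delta\cap\mathbb Z^N$. By (ii), each such point belongs to $Y$, and it satisfies all the imposed equalities. This proves (i). $\square$

### 4.3 Facets of Infinite Rank

**Theorem 3.** *For every $t\ge1$, there is an MMLS-WB instance with three module sizes, $m=8(t+1)$ periods, and positive integer data of length polynomial in $t$, such that $\operatorname{conv}(X^{MML})$ has a facet*

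$$s_0+\sum_{p=1}^m\sum_{\tau=1}^3\pi_p^\tau z_p^\tau\ge\pi_0 \tag{12}$$

*of infinite $t$-rank. In this instance, the total demand of every interval of periods satisfies the 3-step MIR conditions (3).*

**Remark 3.** *General integer variables, as in [2], are essential: with binary $z$, finitely many rounds of split cuts give the convex hull [1]. The theorem concerns exact derivations, and the violation that we exhibit decreases geometrically with the number of rounds.*

*Proof.* Take the data of Lemma 5. By (i), there is an integral form $\Phi(z)=fz-f_0$ that is nonnegative on $Y$ and vanishes there exactly at the points $z(\lambda)$, $\lambda\in\Delta\cap\mathbb Z^N$. It can be chosen of polynomial length. Indeed, the facets of an integer hull have length polynomial in that of the defining system [19, Section 17.1], and a face is defined by the sum of at most $3m$ facet inequalities.

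Since $Y$ is closed under increasing $z$, we have $f\ge0$. Hence $f_0\ge0$, and $\Phi(z)\ge-f_0$ for all $z\ge0$.

*The instance.* Let $\eta:=1/(f_0+3)$ and $B:=\{1,m-2,m-1\}$. Put $\varepsilon_p:=\eta$ for $p\in B$ and $\varepsilon_p:=-\eta$ otherwise. Define the demands by

$$\sum_{q\le p}d_q=\sum_{q\le p}\hat d_q+\varepsilon_p .$$

This adds $\eta$ to $\hat d_1$, adds $2\eta$ to $\hat d_{m-2}$, and subtracts $2\eta$ from $\hat d_2$ and $\hat d_m$. All demands stay positive. Multiplying sizes and demands by $1/\eta$ makes the data integral and only rescales $x$ and $s$, so we work with the unscaled data.

By Lemma 5(iii) and $3\eta\le1$, the demand $b$ of any interval has $b^{(1)}\le\alpha_2$. This gives (3) for $\tau=2$. For $\tau=3$, it holds because $\alpha_3$ divides $\alpha_2$.

*A valid inequality.* Let $Y':=\{z\in Y:\sigma_p(z)\ge1\text{ for }p\in B\}$, and let $z^*$ minimize $\Phi$ over $Y'$. By Lemmas 3 and 5(ii), every zero of $\Phi$ in $Y$ has $\sigma_1=0$ or $\sigma_{m-2}=0$. Hence $\Phi(z^*)\ge1$. We claim that

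$$s_0+\eta\,\frac{\Phi(z)}{\Phi(z^*)}\ge\eta \tag{13}$$

is valid for $X^{MML}$. Every feasible point has $s_0+\sigma_p(z)\ge\varepsilon_p$, and the $\sigma_p(z)$ are integers. There are three cases.

- If $s_0<\eta$, then $z\in Y'$, so $\Phi(z)\ge\Phi(z^*)$.
- If $\eta\le s_0<1-\eta$, then $z\in Y$, so $\Phi(z)\ge0$.
- If $s_0\ge1-\eta$, the left-hand side of (13) is at least $1-\eta-\eta f_0=2\eta$.

*A facet.* Let $\psi(\lambda,h)$ be the point with $z=z(\lambda)$, production equal to capacity, and $s_0=\eta+h$. Its inventories are

$$s_p=\eta+h+\sigma_p(z(\lambda))-\varepsilon_p .$$

For $\lambda\in\Delta\cap\mathbb Z^N$, the point $\psi(\lambda,0)$ belongs to $X^{MML}$ and is tight for (13).

At $\mathcal A:=\psi(0,0)$, Lemma 5(ii) shows that $x_p$ and $s_p$ are positive for all $p\ge2$. So any one of $x_2,\dots,x_m$ can be decreased slightly, giving another tight feasible point.

Let $\mathcal B$ be the point with $z=z^*$, $s_0=0$, and production equal to capacity. It is also feasible and tight, and $x_1,s_1,\dots,s_m$ are positive there. So $x_1$ can be decreased slightly at $\mathcal B$.

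In the coordinates $(s_0,x,z)$, the set $\operatorname{conv}(X^{MML})$ is full-dimensional, and it is a polyhedron because the data are rational [15]. Thus (13) is a nonnegative combination of facet inequalities. Each facet with a positive multiplier is tight at all the points just described, and one of them has a positive coefficient on $s_0$. The perturbations of $\mathcal A$ and $\mathcal B$ show that its $x$-coefficients vanish. After scaling, it has the form (12). Since it is tight at $\psi(\lambda,0)$ for every vertex $\lambda$ of $\Delta$, its slack at $\psi(\lambda,h)$ is $h$.

*The rank.* By Lemma 5(ii), all inventories of $\psi(\bar\lambda,0)$ are positive. So $\psi(\bar\lambda,-h)\in X^{LP}$ for some $h>0$. Let $E$ be the convex hull of $\Delta\times\{0\}$ and $(\bar\lambda,-h)$. Lemmas 1 and 4 give

$$\psi\big(\bar\lambda,\,-h/(2D)^\rho\big)\in\mathcal L_t^\rho(X^{LP})\qquad\text{for every }\rho\ge0 .$$

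Each of these points violates (12). $\square$

**Corollary 2.** *Facet (12) cannot be derived from $X^{LP}$ by any finite sequence of the following operations: linear implication, pairing, lattice cuts of dimension at most $t$, and the type I and type II inequalities of Section 2.1. The latter may use any number of previously derived rows, any number of steps, and any step sizes satisfying (3).*

*Proof.* By Section 2.3 and Theorem 1, each operation turns finitely many inequalities of finite $t$-rank into an inequality of finite $t$-rank. $\square$

**Example 1** (continued). For $t=1$, we obtain a three-module instance with 16 periods. It has a facet that no finite combination of split cuts, mixing, $n$-mixing, and pairing produces. $\square$

## 5. Conclusion and Future Work

We established two limits on strengthening the approach of [2]. For the $n$-mixed $(k,l,S,I)$ facets with unrestricted data, passing from split cuts to $t$-dimensional lattice cuts divides the worst-case number of rounds only by $t$. With three modules, other facets of the same form (1) require a cut of dimension linear in the horizon, however often mixing, $n$-mixing, and pairing are applied.

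We do not know whether infinite rank can occur with one or two modules, or with divisible module sizes. The construction in Section 4 uses both a third module and the fact that $\alpha_2$ does not divide $\alpha_1$. It would also be of interest to close the gap of one round in Corollary 1, and to determine how the rank for $t\ge2$ depends on the length of the data.
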